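# Never Subsample Twice? Divergence of Doubly Stochastic TMLE at Every Mini-Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic TMLE (S²TMLE) debiases a $d$-dimensional target by repeatedly minimizing the loss of $B$ random observations over $S$ random coordinates of the fluctuation parameter. For least-squares fluctuations, either kind of subsampling alone is stable, whichever basis is used for the target. We ask whether the combination shares this property, and we give a complete answer when every mini-batch identifies the fluctuation parameter. The combination is stable in every basis if and only if $S\ge d-1$ or all mini-batch Gram matrices are proportional. Otherwise a set of bases of positive measure makes the loss diverge exponentially, almost surely. This happens on every dataset in general position, even if each batch omits only one observation. For $S=1$ we also find the worst-case critical batch size. It has order $d+\sqrt{d/\lambda}$, where $\lambda$ is the smallest eigenvalue of the normalized Gram matrix. Above it, the worst-case excess loss has exact order $d/B+d/(\lambda B^2)$. Drawing one observation per batch with size-biased probabilities removes $\lambda$ from both expressions.

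## 1 Introduction

Targeted Minimum Loss-based Estimation (TMLE) [1] corrects an initial fit by moving it along a fluctuation submodel until the empirical mean of the efficient influence function (EIF) vanishes. Li, Wang and Gan [2] made these moves cheaper in two ways. Their STMLE fits each fluctuation on a mini-batch. Their S²TMLE also restricts each fit to a random subset of the target's coordinates. Assuming a compact search set and a loss that stays bounded along the trajectory, they show that both algorithms settle in a noise ball.

Coordinate subsampling makes the algorithm depend on how the target is written. An analyst may report three treatment means, or three contrasts that determine them. TMLE and STMLE produce the same fitted regression in both cases, but S²TMLE does not. This raises a natural question: *can the basis of the target decide whether a noise ball exists at all, and does a large batch protect against this?*

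One would expect a poor basis to cost only time. Each step minimizes an unbiased estimate of a convex loss, and with full batches the loss never increases. We show that a poor basis can instead cause divergence, and that no mini-batch size is safe in all bases.

**Table 1:** Least-squares targeting under a change of basis.

| Observations | Coordinates | Long-run behavior | Reference |
|---|---|---|---|
| Full batch | Any $S$ | Converges in every basis | [3, 4] |
| Mini-batch | $S=d$ | Noise ball, independent of the basis | [2], Theorem 3.1(a) |
| Mini-batch | $S=d-1$ | Converges in law in every basis | Theorem 3.1(a) |
| Mini-batch | $S\le d-2$ | Diverges almost surely in some bases | Theorem 3.1(b) |
| One size-biased draw per batch | $S=1$ | Excess loss $O(d/B)$ at any conditioning | Theorem 4.1 |

**Technical Challenges.** The mechanism is a slow drift. A mini-batch fit is slightly biased, and for nearly dependent coordinates these biases can overpower the restoring force. Turning this into a theorem about every dataset takes three steps. We must exclude cancellation among the biases. We must keep the other directions stable without assuming that mini-batches resemble the full sample. Finally, we must bound from below the Lyapunov exponent of a product of singular random matrices, since growth of the mean could be due to rare events.

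**Our Contributions.** Theorem 3.1 characterizes when S²TMLE is stable in every basis. Theorem 3.2 shows that the expected loss diverges on one whole side of almost every degenerate basis, and that decreasing step sizes do not prevent this. Theorem 3.4 gives the critical batch size and the size of the noise ball for $S=1$, with matching bounds. Proposition 3.5 explains why a Gaussian model hides the phenomenon, and Theorem 4.1 gives a remedy.

### 1.1 Related Work

The closest result is Theorem 4.4 of [2]. Our results do not contradict it. They show that its boundedness hypotheses are a real restriction, even for the simplest fluctuation.

With all rows, the iteration is randomized block coordinate descent, which converges linearly [3, 4]. Razaviyayn, Hong, Reyhanian and Luo [5] sample one row and one column of a linear system. They discuss a $2\times2$ example in which uniform sampling fails, and they prove convergence under nonuniform sampling with small steps. In their example a batch is a single equation and does not determine the solution. Du and Sun [6] extend the positive result to gradient-type steps on submatrices. Our divergence theorem concerns exact block solves, allows every batch to be arbitrarily close to the full sample, and holds for every nondegenerate dataset. We know of no earlier result of this kind, nor of the threshold in Theorem 3.4.

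The bias of a single subsampled least-squares fit is classical, as is its removal by size-biased sampling [7, 8]. Our proofs also borrow Herman's use of subharmonicity for Lyapunov exponents [9] and Nesterov's potential function for coordinate descent [10].

## 2 S²TMLE Revisited

**Setup and Notation.** As in [2], we condition on the dataset $O_i=(X_i,Y_i)$, $i\le n$, and write $\mathbb P_n$ for its empirical mean. The target $\Psi=\mathbb E f(X,\mathbf Q)\in\mathbb R^d$ is linear in the regression function $\mathbf Q$. Examples are vectors of treatment-specific means and their contrasts. The EIF is
$$D^*=H(X)\{Y-\mathbf Q(X)\}+f(X,\mathbf Q)-\Psi ,$$
where the clever covariate $H(X)\in\mathbb R^d$ is estimated beforehand and held fixed. We use squared-error loss and the submodel $\mathbf Q(\epsilon)=\mathbf Q+\epsilon^\top H$, $\epsilon\in\mathbb R^d$. This is the vector form of the fluctuation used for the treatment-specific mean in [2, Appendix I].

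Let $\Sigma=\mathbb P_nHH^\top\succ0$. Full-batch TMLE reaches its output $\hat{\mathbf Q}$ in one step, with loss $R_*=\mathbb P_n(Y-\hat{\mathbf Q})^2$. Every iterate has the form $\mathbf Q_k=\hat{\mathbf Q}+\theta_k^\top H$. Its empirical EIF residual is $-\Sigma\theta_k$, and the convergence measure of [2] is
$$\Delta_k=\mathbb P_n(Y-\mathbf Q_k)^2-R_*=\theta_k^\top\Sigma\theta_k .$$

**Algorithm Overview.** A *basis* is an invertible matrix $U=[u_1,\dots,u_d]$. It replaces the target by $U^\top\Psi$ and the clever covariate by $U^\top H$, which changes neither the submodel nor $\hat{\mathbf Q}$.

At step $k$, S²TMLE draws a batch $\mathcal B^k$ and a uniform $S$-element set $\mathcal S^k\subset\{1,\dots,d\}$. It minimizes the batch loss over $\theta_k+\operatorname{span}U_{\mathcal S^k}$, where $U_{\mathcal S}$ collects the columns in $\mathcal S$. All draws are independent. Let $\Gamma_k=B^{-1}\sum_{i\in\mathcal B^k}H(X_i)H(X_i)^\top$, and let $\beta_k$ minimize the batch loss over all $\theta$. Then
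$$\theta_{k+1}=\theta_k-\Pi_k(\theta_k-\beta_k),\qquad \Pi_k=W(W^\top\Gamma_kW)^{-1}W^\top\Gamma_k,\qquad W=U_{\mathcal S^k}.\tag{1}$$

**Regularity Conditions.** Section 3.1 uses the following two conditions.

**Assumption 2.1 (Identifying Batches).** The batches are i.i.d. from an arbitrary law with finite support, and every batch Gram matrix $\Gamma$ is positive definite.

**Assumption 2.2 (Nontrivial Subsampling).** The batch Gram matrices are not all scalar multiples of one matrix.

Both hold for sampling without replacement when $3\le d\le B\le n-1$ and the data are in *general position*, meaning that any $d$ of the vectors $H(X_i)$ are linearly independent. Indeed, exchanging one observation changes $\Gamma$ by a matrix of rank two, whereas the difference of proportional positive definite matrices has rank $0$ or $d$.

## 3 Stability of Doubly Stochastic Targeting

### 3.1 Divergence

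**Theorem 3.1 (Dichotomy).** *Let Assumption 2.1 hold.*

*(a) Suppose that $S\ge d-1$ or that Assumption 2.2 fails. Then, in every basis, $\theta_k$ converges in law to a limit that does not depend on $\theta_0$.*

*(b) Suppose that $S\le d-2$ and that Assumption 2.2 holds. Then there is a set of bases of positive Lebesgue measure, each of which admits $\chi>0$ such that, for Lebesgue-almost every $\theta_0$,*
$$\liminf_{k\to\infty}\frac1k\log\Delta_k\ge2\chi\qquad\text{almost surely.}$$
*There is also a nonempty open set of bases in which the conclusion of (a) holds.*

Thus one dataset and one batch size support both a noise ball and exponential divergence, for targets that are linear recodings of each other. For divergence in expectation we can say where bad bases lie. We also allow damping, which replaces $\Pi_k$ by $\gamma_k\Pi_k$ in (1).

**Theorem 3.2 (One-Sided Instability).** *Assume the hypotheses of Theorem 3.1(b). For almost every $(L,Z)\in\mathbb R^{d\times(d-1)}\times\mathbb R^{(d-1)\times d}$, the singular matrix $LZ$ has a neighborhood $\mathcal N$ and a sign $\varsigma\in\{\pm1\}$ with the following property. If $U\in\mathcal N$ and $\varsigma\det U>0$, then $\mathbb E\Delta_k\to\infty$ for every $\theta_0$ outside an affine hyperplane and every deterministic schedule $\gamma_k\ge0$ with $\sum_k\gamma_k=\infty$.*

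*Remark 3.3 (One Missing Observation).* Take data in general position with $n>d\ge S+2$. With $B=n$ the algorithm converges to $\hat{\mathbf Q}$ in every basis. With $B=n-1$, Theorems 3.1(b) and 3.2 both apply.

### 3.2 The Critical Batch Size

We next quantify how much collinearity a given batch size tolerates. Take $S=1$ and $U=I$, and sample $B$ observations uniformly with replacement. If the selected covariate vanishes on the batch, the step is zero. Assumptions 2.1 and 2.2 are not needed here.

Let $\mathcal D(d,\lambda,M)$ be the class of datasets satisfying three conditions:

- $R_*=1$ and $\mathbb P_nH_j^2=1$ for all $j$. These are normalizations.
- All nonzero values of $|H_j(X_i)|$ lie in $[1/M,M]$.
- The smallest eigenvalue of $\Sigma$ is at least $\lambda$.

Define the worst-case noise ball
$$\mathcal R(B)=\sup_{\mathcal D(d,\lambda,M)}\ \sup_{\theta_0}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Delta_k .$$

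**Theorem 3.4 (Sharp Noise Ball).** *Let $d$ be a multiple of $3$, $0<\lambda\le1/2$ and $M\ge2$. Put $B_*=d+\sqrt{d/\lambda}$. If $B\le B_*/14$, then $\mathcal R(B)=\infty$. If $B\ge CB_*$, then*
$$c\Big(\frac dB+\frac d{\lambda B^2}\Big)\le\mathcal R(B)\le C\Big(\frac dB+\frac d{\lambda B^2}\Big).$$
*Here $c,C>0$ depend only on $M$. The upper bound holds for every $d$.*

Although each subproblem is one-dimensional, the worst case still requires a batch of order $d$. Collinearity raises this order exactly when $\lambda\ll1/d$.

### 3.3 Gaussian Covariates: A Case Study

An analysis under an idealized Gaussian population would detect none of this.

**Proposition 3.5 (Gibbs Sampling).** *Replace $\mathbb P_n$ by a law under which $(H,Y-\hat{\mathbf Q})$ is a nondegenerate centered Gaussian vector. Let each batch consist of $B\ge d$ fresh draws. For every $U$ and $S$, iteration (1) is a block Gibbs sampler for*
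$$\pi(\theta)\propto(R_*+\theta^\top\Sigma\theta)^{-(B+1)/2}.$$
*In particular $\pi$ is stationary, and $\mathbb E_\pi\Delta=dR_*/(B-d-1)$ when $B>d+1$.*

In this model neither the basis nor $S$ affects the stationary law. Yet a finite Gaussian sample is almost surely in general position, so Theorem 3.1(b) applies as soon as one conditions on the data.

## 4 An Algorithmic Variant

The term $d/(\lambda B^2)$ comes from the bias of a ratio. A known device [7, 8] removes this bias while keeping each step an exact loss minimization. For $B=1$ it gives the sampling rule of [5].

**Algorithm 1 (Size-Biased S²TMLE, $S=1$).** Normalize so that $\mathbb P_nH_j^2=1$, and repeat:

1. Draw a coordinate $j$ uniformly.
2. Draw one observation with probabilities $H_j(X_i)^2/n$, and $B-1$ more uniformly with replacement.
3. Minimize the unweighted batch loss over $\epsilon_j$ and update the fit.

**Theorem 4.1 (Conditioning-Free Noise Ball).** *If $|H_j(X_i)|\le M$ for all $i,j$ and $B\ge36M^2d$, then Algorithm 1 satisfies*
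$$\frac1T\sum_{k<T}\mathbb E\Delta_k\le\frac{d(\|\theta_0\|^2+\Delta_0)}T+\frac{36M^2dR_*}B .$$

The choice $M^2=\max_iH(X_i)^\top\Sigma^{-1}H(X_i)$ is valid in every basis. One batch size therefore works for all bases at once.

## 5 A Worked Example

Consider a balanced three-arm trial with arm means $\mu_j$ and overall mean $\bar\mu$. The target $\Psi_j=\mu_j-(1-s)\bar\mu$ compares each arm with the overall mean, allowing a relative margin $s$. Its clever covariate is $H_j=y_j+s$, where $y_j=2$ in arm $j$ and $y_j=-1$ otherwise.

More generally, for $3\mid d$, let $y$ range over the vectors with $d/3$ entries equal to $2$ and the others equal to $-1$. Put $H_j=y_j+s$, and include each $y$ once with $Y=1$ and once with $Y=-1$. Then $\hat{\mathbf Q}=0$ and $R_*=1$. We sample as in Section 3.2.

**Proposition 5.1.** *If $0<s\le1/(4B)$ and the initial fit is a constant $z_0\neq0$, then $\mathbb E\Delta_k\ge z_0^2\{1+s/(9B)\}^{2k}$.*

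The example shows the mechanism. When the fit is too high by a constant, ratio bias pushes every coefficient upward on average. At $s=0$ this drift has no effect on the fit, because $\sum_jH_j=0$. For small $s>0$ we have $\sum_jH_j=ds$, so the drift raises the fit and reinforces the error that caused it. With three arms and a margin of one percent, the expected loss diverges for every $B\le25$.

## 6 Conclusion & Future Work

Subsampling observations and subsampling coordinates are each stable for least-squares targeting. Their combination is stable in all bases only in the cases listed in Theorem 3.1(a). It remains open to find the critical batch size for $S>1$, and to extend the dichotomy to logistic and absolute-error losses.

# Appendix

Appendix A collects standard tools, and Appendix B states limitations. Appendices C–G contain the proofs.

## A Technical Background

**Random products.** Let $A_1,A_2,\dots$ be i.i.d. matrices from a finite set. Define
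$$\chi=\lim_k\tfrac1k\mathbb E\log\|A_k\cdots A_1\|,\qquad \Lambda=\lim_k\tfrac1k\log\mathbb E\|A_k\cdots A_1\|.$$
By subadditivity both limits exist in $[-\infty,\infty)$ and are infima over $k$. Hence both are upper semicontinuous in the matrices. Jensen's inequality gives $\chi\le\Lambda$. We use two published facts.

- Almost surely, $k^{-1}\log\|A_k\cdots A_1\|\to\chi$ [11].
- If $\chi<0$ and the pairs $(A_k,b_k)$ are i.i.d. and bounded, then $\theta_k=A_k\theta_{k-1}+b_k$ converges in law to a limit independent of $\theta_0$ [12].

**Potential theory** [13]. The log-norm of a holomorphic matrix function is subharmonic, and so is a decreasing limit of subharmonic functions. We also use the two-constants theorem in the following form. There is an absolute $\omega>0$ such that, if $\varphi\le0$ is subharmonic on $\{|z|<2\}$ and $\varphi\le-\delta$ almost everywhere on $[1/2,1]$, then
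$$\varphi(0)\le-\omega\delta.\tag{2}$$
Here $\omega$ is the harmonic measure of the slit $[1/2,1]$, seen from $0$ in the slit disc. Subsets of the slit of length zero have harmonic measure zero.

## B Limitations

All results concern squared-error loss, fixed clever covariates and unconstrained fluctuations. In this setting one full-batch step recovers $\hat{\mathbf Q}$ from any iterate, so the failure concerns the stochastic phase and its output. Divergence can be slow. In Proposition 5.1 with $s=1/(4B)$, the guaranteed growth takes of order $B^2$ steps, which is also the time that full-batch coordinate descent needs to reduce the same error. We report no numerical experiments.

## C Proof of Theorem 3.1

The linear part of (1) is $A=I-\Pi$. It projects along $\operatorname{span}W$ onto the $\Gamma$-orthogonal complement of that subspace.

### C.1 Part (a)

It suffices to show $\chi<0$. If $S=d$, then $A=0$.

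If all $\Gamma$ are proportional, the matrices $\Pi$ are orthogonal projections for one inner product, and their ranges span $\mathbb R^d$. In that inner product $\mathbb E\Pi$ is positive definite, and $\mathbb E\|A\theta\|^2=\|\theta\|^2-\langle\theta,(\mathbb E\Pi)\theta\rangle$. Hence $\Lambda<0$.

Let $S=d-1$, and change coordinates so that $U=I$. If coordinate $j$ is omitted, then $A=\Omega e_je_j^\top/\Omega_{jj}$, where $\Omega=\Gamma^{-1}$. Up to a bounded factor, $\|A_k\cdots A_1\|$ equals
$$\prod_{i<k}\frac{|(\Omega_i)_{j_{i+1}j_i}|}{(\Omega_i)_{j_ij_i}} .$$
Consecutive indices $j,j'$ are i.i.d. and independent of $\Omega$. Therefore
$$\chi\le\mathbb E\log\frac{|\Omega_{j'j}|}{\Omega_{jj}}=\mathbb E\log\frac{|\Omega_{j'j}|}{\sqrt{\Omega_{jj}\Omega_{j'j'}}}<0 .$$
The last inequality holds because $\Omega\succ0$ and $j\ne j'$ with positive probability. ∎

### C.2 Squeezing a System

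A *system* is a finite list of subspaces with positive probabilities, together with an independent, finitely supported law of positive definite matrices $\Gamma$. It defines a random matrix $A=I-\Pi$. Call the system *stable* if $\Lambda<0$. Stability persists under small changes of the subspaces and of the matrices $\Gamma$.

Given a splitting $\mathbb R^d=\mathbb Rv\oplus\mathcal V$, let $J_\sigma$ multiply $v$ by $\sigma$ and fix the hyperplane $\mathcal V$ pointwise. Let $\Pi(\sigma)$, $A(\sigma)$, $\chi(\sigma)$ and $\Lambda(\sigma)$ refer to the system in which each $W$ is replaced by $J_\sigma W$. Call the splitting *admissible* if both of the following hold:

- No subspace of the system contains $v$.
- The flattened system, formed by the subspaces $J_0W$ inside $\mathcal V$ with the forms $\Gamma$ restricted to $\mathcal V$, is stable.

For an admissible splitting, $\Pi(\sigma)$ is rational in $\sigma$ and holomorphic near $0$. Put
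$$\kappa=\frac{d}{d\sigma}\det\mathbb E\Pi(\sigma)\Big|_{\sigma=0}.$$
Admissibility and the condition $\kappa\ne0$ persist under small changes of the subspaces.

**Lemma C.1.** *Suppose that the splitting is admissible and $\kappa\ne0$. Then $\Lambda(\sigma)<0$ for all small real $\sigma$ with $\kappa\sigma>0$. Moreover, $\chi(\sigma)>0$ on a set of real $\sigma$ of positive measure.*

*Proof.* **Step 1: block form.** Use coordinates $(x,y)\in\mathbb R\times\mathcal V$. Since $\Pi(0)$ has range in $\mathcal V$,
$$A(\sigma)=\begin{pmatrix}1+\sigma\alpha+O(\sigma^2)&\sigma b+O(\sigma^2)\\ a+O(\sigma)&F+O(\sigma)\end{pmatrix},$$
where $F$ is the matrix of the flattened system. Bars denote expectations. Stability makes $\mathbb E\|F_k\cdots F_1\|$ decay geometrically. Thus $\bar F$ has spectral radius below one, and $\det(I-\bar F)>0$. The Schur complement formula gives
$$\kappa=-c\det(I-\bar F),\qquad c:=\bar\alpha+\bar b(I-\bar F)^{-1}\bar a .$$

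**Step 2: an upper bound for complex $\sigma$.** We claim that
$$\Lambda(\sigma)\le c\operatorname{Re}\sigma+o(|\sigma|)\qquad(\sigma\to0\text{ in }\mathbb C).\tag{3}$$
The product $P=A_l(\sigma)\cdots A_1(\sigma)$ has the same block form, with coefficients
$$F^{(l)}=F_l\cdots F_1,\qquad a^{(l)}=\sum_{i\le l}F_l\cdots F_{i+1}a_i,$$
$$b^{(l)}=\sum_{i\le l}b_iF^{(i-1)},\qquad \alpha^{(l)}=\sum_{i\le l}\big(\alpha_i+b_ia^{(i-1)}\big).$$
By independence, $\mathbb Ea^{(i)}=(I-\bar F^i)(I-\bar F)^{-1}\bar a$. Geometric decay then gives a constant $C>0$, independent of $l$, that bounds each of
$$\mathbb E\|a^{(l)}\|,\qquad \mathbb E\|b^{(l)}\|,\qquad |\mathbb E\alpha^{(l)}-lc| .$$

Fix $l$ with $\mathbb E\|F^{(l)}\|\le1/4$. For $\sigma\neq0$, define the norm $\|(x,y)\|_*=|x|+4C|\sigma|\|y\|$. Since $\alpha^{(l)}$ is real, $|1+\sigma\alpha^{(l)}|=1+\alpha^{(l)}\operatorname{Re}\sigma+O_l(|\sigma|^2)$. Hence
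$$\mathbb E\|P(x,y)\|_*\le\big\{1+lc\operatorname{Re}\sigma+(C+4C^2)|\sigma|+O_l(|\sigma|^2)\big\}|x|+\big\{2C|\sigma|+O_l(|\sigma|^2)\big\}\|y\| .$$
For small $\sigma$, the right side is at most the first bracket times $\|(x,y)\|_*$. Iterating over independent blocks of length $l$ yields
$$\Lambda(\sigma)\le c\operatorname{Re}\sigma+(C+4C^2)|\sigma|/l+O_l(|\sigma|^2).$$
As $l$ can be arbitrarily large, (3) follows. It proves the first assertion, since $\kappa\sigma>0$ means $c\sigma<0$.

**Step 3: a lower bound.** The functions $k^{-1}\mathbb E\log\|A_k(\sigma)\cdots A_1(\sigma)\|$ are subharmonic near $0$ and decrease along $k=2^i$. So $\chi$ is subharmonic. Also $\chi(0)\ge0$, because every product at $\sigma=0$ has top-left entry $1$.

Replacing $\sigma$ by $-\sigma$ if necessary, assume $c>0$. Fix $0<\eta<\omega c/2$. By (3), for small $\rho>0$ the subharmonic function
$$\varphi(z)=\chi(\rho z)/\rho-c\operatorname{Re}z-\eta$$
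is nonpositive on $\{|z|<2\}$. It satisfies $\varphi(0)\ge-\eta$. Suppose that $\chi\le0$ almost everywhere on $[\rho/2,\rho]$. Then $\varphi\le-c/2$ almost everywhere on $[1/2,1]$, and (2) gives $\varphi(0)\le-\omega c/2<-\eta$. This is a contradiction. ∎

### C.3 The Biases Cannot Cancel

For $u\ne0$, put $m(u)=\mathbb E[\Gamma u/(u^\top\Gamma u)]$. The mean projection onto the line $\mathbb Ru$ is $u\,m(u)^\top$.

**Lemma C.2.** *Let $r\ge3$. Let $\Gamma$ have a finitely supported law on positive definite $r\times r$ matrices that are not all proportional. Then there is a hyperplane $\mathcal V$ such that $\{m(u):u\in\mathcal V\setminus\{0\}\}$ spans $\mathbb R^r$.*

*Proof.* Merging proportional matrices does not change $m$. We may therefore assume that $\Gamma$ takes pairwise nonproportional values $\Gamma^{(1)},\Gamma^{(2)},\dots$ with probabilities $\pi_i>0$. Choose $\nu\neq0$ so that, with $\mathcal V=\nu^\perp$:

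1. The forms $q_i(u)=u^\top\Gamma^{(i)}u$ remain pairwise nonproportional on $\mathcal V$.
2. The vectors $(\Gamma^{(1)})^{-1}\nu$ and $(\Gamma^{(2)})^{-1}\nu$ are not parallel.

Each requirement fails only on a proper algebraic set. For the first, two vectors with different values of $q_i/q_l$ lie in a common hyperplane, because $r\ge3$. For the second, $\Gamma^{(1)}(\Gamma^{(2)})^{-1}$ is not a scalar matrix.

Suppose that some $w\ne0$ is orthogonal to $m(u)$ for all nonzero $u\in\mathcal V$. Clearing denominators gives the polynomial identity
$$\sum_i\pi_i\,(w^\top\Gamma^{(i)}u)\prod_{l\ne i}q_l(u)=0\qquad(u\in\mathcal V).$$
A positive definite quadratic form in at least two variables is irreducible over $\mathbb R$. By unique factorization and requirement 1, $q_i$ divides the linear form $w^\top\Gamma^{(i)}u$ on $\mathcal V$. That form must then vanish on $\mathcal V$. Hence $w$ is parallel to $(\Gamma^{(i)})^{-1}\nu$ for every $i$, contradicting requirement 2. ∎

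### C.4 Single Coordinates

To apply Lemma C.1 we need a stable flattened system. We build one by induction, using the stabilizing sign of the same lemma.

**Lemma C.3.** *Let $r\ge2$. Fix positive probabilities $p_1,\dots,p_r$ and a finitely supported law of positive definite $r\times r$ matrices. To a basis $u_1,\dots,u_r$, associate the system that chooses $\mathbb Ru_j$ with probability $p_j$.*

*(i) Some basis is stable.*

*(ii) If $r\ge3$ and the matrices are not all proportional, some basis has an admissible splitting with $\kappa\ne0$.*

*Proof.* **The case $r=2$.** Put $u(t)=(\cos t,\sin t)$ and $h(t)=\exp\{\tfrac12\mathbb E\log u(t)^\top\Gamma u(t)\}$. Near a minimizer of $h$ we have $h+h''>0$. Take distinct $t_1,t_2$ in such an interval, so close that $u_j=u(t_j)$ satisfy $u_1^\top\Gamma u_2>0$ for all $\Gamma$. Then
$$k_1:=\mathbb E\frac{u_1^\top\Gamma u_2}{u_1^\top\Gamma u_1}=\frac{h(t_1)\cos(t_2-t_1)+h'(t_1)\sin(t_2-t_1)}{h(t_1)}<\frac{h(t_2)}{h(t_1)} .$$
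The inequality holds because the numerators differ by $\int_{t_1}^{t_2}\sin(t_2-t)(h+h'')(t)\,dt>0$. Define $k_2$ by exchanging the indices. Then $k_1k_2<1$.

In the basis $u_1,u_2$, a step along $u_1$ replaces the coordinate $x_1$ by $-x_2\,u_1^\top\Gamma u_2/u_1^\top\Gamma u_1$, and symmetrically for $u_2$. So $(\mathbb E|x_1|,\mathbb E|x_2|)$ evolves by the nonnegative matrix
$$\begin{pmatrix}1-p_1&p_1k_1\\p_2k_2&1-p_2\end{pmatrix}.$$
This matrix strictly decreases both entries of $(\sqrt{k_1},\sqrt{k_2})$. Its spectral radius is therefore below one, which proves (i).

**The inductive step.** Let $r\ge3$, and assume (i) in dimension $r-1$. If the matrices are proportional, (i) was proved in Section C.1. Otherwise (i) follows from (ii) and Lemma C.1. It remains to prove (ii).

Fix $L_0\in\mathbb R^{r\times(r-1)}$ of full rank. Choose a stable basis $w_1,\dots,w_{r-1}$ for the forms $L_0^\top\Gamma L_0$ and the probabilities $p_1,\dots,p_{r-2},p_{r-1}+p_r$. Put $Z_0=[w_1,\dots,w_{r-1},w_{r-1}]$. For $(L,Z)$ near $(L_0,Z_0)$, both matrices have rank $r-1$, and the lines through the columns of $LZ$ form a stable system inside $\mathcal V=\operatorname{range}L$.

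The function
$$G(L,Z)=\det[m(LZe_1),\dots,m(LZe_r)]$$
is rational, and it is not identically zero by Lemma C.2. We can therefore choose such a nearby pair with $G(L,Z)\ne0$.

Take $v\notin\mathcal V$ and $0\ne z\in\ker Z$, and set $U=LZ+vz^\top$. If $Ux=0$, then $z^\top x=0$ and $Zx=0$, which forces $x=0$. So $U$ is a basis. Since $J_0U=LZ$, the splitting $\mathbb Rv\oplus\mathcal V$ is admissible. Finally, $\mathbb E\Pi(\sigma)=\sum_jp_j(J_\sigma u_j)\,m(J_\sigma u_j)^\top$ and $\det J_\sigma=\sigma$. Hence
$$\kappa=p_1\cdots p_r\,\det U\cdot G(L,Z)\ne0 .\qquad∎$$

### C.5 Blocks of Coordinates

**Lemma C.4.** *Under the hypotheses of Theorem 3.1(b), there is a basis $U$ whose system $\{\operatorname{span}U_{\mathcal S}:|\mathcal S|=S\}$ has an admissible splitting with $\kappa\ne0$.*

*Proof.* For $S=1$ this is Lemma C.3. Let $S\ge2$ and $r=d-S+1\ge3$. Write $\mathbb R^d=\mathbb R^r\oplus\mathcal K$ with $\dim\mathcal K=S-1$. Define the quotient forms on $\mathbb R^r$ by
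$$x^\top\tilde\Gamma x=\min_{w\in\mathcal K}(x+w)^\top\Gamma(x+w).$$
We can choose the decomposition so that these forms are not all proportional. To do so, diagonalize two nonproportional forms $\Gamma$ simultaneously, and place two coordinates with different diagonal ratios in $\mathbb R^r$.

The smallest element of $\mathcal S$ takes each value in $\{1,\dots,r\}$ with positive probability. Apply Lemma C.3(ii) to $\tilde\Gamma$ with $p_j=\mathbb P(\min\mathcal S=j)$. This gives a basis $\tilde u_1,\dots,\tilde u_r$ and a splitting $\mathbb Rv\oplus\tilde{\mathcal V}$.

Consider the auxiliary system $W^0_{\mathcal S}=\mathbb R\tilde u_{\min\mathcal S}\oplus\mathcal K$, with the splitting $\mathbb Rv\oplus(\tilde{\mathcal V}\oplus\mathcal K)$. Each step annihilates $\mathcal K$ and induces the single-coordinate step on the quotient. Thus
$$A(\sigma)=\begin{pmatrix}\tilde A(\sigma)&0\\ *&0\end{pmatrix}.$$
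The flattened system is therefore stable, and $\det\mathbb E\Pi(\sigma)$ equals its counterpart on $\mathbb R^r$. So this splitting is admissible with $\kappa\ne0$.

It remains to approximate the auxiliary system by coordinate blocks. Choose $w_1,\dots,w_d\in\mathcal K$ such that any $S-1$ of them are independent. For $t>0$ define the basis
$$u_j^t=w_j+t^j\tilde u_j\quad(j\le r),\qquad u^t_j=w_j\quad(j>r).$$
For each $\mathcal S$ there is a relation $\sum_{j\in\mathcal S}c_jw_j=0$ with all $c_j\ne0$. With $i=\min\mathcal S$,
$$t^{-i}\sum_{j\in\mathcal S}c_ju_j^t\to c_i\tilde u_i\qquad(t\to0).$$
The vectors $u_j^t$ with $j\in\mathcal S\setminus\{i\}$ converge to a basis of $\mathcal K$. Hence $\operatorname{span}U^t_{\mathcal S}\to W^0_{\mathcal S}$ for every $\mathcal S$, and any small $t>0$ proves the lemma. ∎

### C.6 Part (b)

The conclusion of Lemma C.4 holds, with the same splitting, for all $U$ in a nonempty open set. The first assertion of Lemma C.1 gives a stable basis, and hence an open set of stable bases.

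By the second assertion and Fubini's theorem, there is $\sigma\ne0$ such that the basis $J_\sigma U$ has $\chi>0$ for a set of $U$ of positive measure. Since $J_\sigma$ is invertible, the bases with $\chi>0$ have positive measure.

Fix such a basis. Write $\theta_k=P_k\theta_0+b_k$, where $P_k$ and $b_k$ do not depend on $\theta_0$. Fix a realization with $k^{-1}\log\|P_k\|\to\chi$. Projecting onto a top left singular vector of $P_k$ shows that
$$\{\theta_0:\|\theta_k\|\le\|P_k\|/k^2\}$$
lies in a slab of width $2/k^2$. By the Borel–Cantelli lemma for Lebesgue measure on each ball, almost every $\theta_0$ lies in only finitely many of these slabs. Fubini's theorem then gives, for almost every $\theta_0$, that $\liminf_k k^{-1}\log\|\theta_k\|\ge\chi$ almost surely. Since $\Sigma\succ0$, the claim for $\Delta_k$ follows. ∎

## D Proof of Theorem 3.2

Let $I_{\mathcal S}$ collect the columns of the identity indexed by $\mathcal S$. Then
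$$\mathbb E\Pi=U\,N(U),\qquad N(U)=\mathbb E\big[I_{\mathcal S}(U_{\mathcal S}^\top\Gamma U_{\mathcal S})^{-1}U_{\mathcal S}^\top\Gamma\big].$$
The function $N$ is rational, and it is regular wherever all $U_{\mathcal S}$ have full rank. For the basis of Lemma C.4, $\kappa=\det U\cdot\det N(J_0U)$. So $\det N$ is nonzero at the matrix $J_0U$, which has rank $d-1$. The rational function $(L,Z)\mapsto\det N(LZ)$ is therefore defined and nonzero almost everywhere.

At such a point let $\varsigma=-\operatorname{sign}\det N(LZ)$. If $U$ is near $LZ$ and $\varsigma\det U>0$, then $\det\mathbb E\Pi<0$. Hence $\mathbb E\Pi$ has a real eigenvalue $-\mu<0$, with a real left eigenvector $w$. Put $\theta^\circ=(\mathbb E\Pi)^{-1}\mathbb E[\Pi\beta]$. Taking expectations in the damped recursion gives
$$w^\top(\mathbb E\theta_k-\theta^\circ)=w^\top(\theta_0-\theta^\circ)\prod_{i<k}(1+\gamma_i\mu).$$
The product tends to infinity. By Jensen's inequality, $\mathbb E\Delta_k\to\infty$ unless $w^\top(\theta_0-\theta^\circ)=0$. ∎

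## E Proof of Proposition 5.1

Bars now denote batch means. Fix $j$, and put $a=2+s^2$ and $b=1+2s$. Since $y_j^2=y_j+2$,
$$D:=\overline{H_j^2}=a+b\bar y_j\le(2+s)^2 .$$
If the current fit is a constant $z$, the step on coordinate $j$ has mean $-\rho z$, where $\rho=\mathbb E[(\bar y_j+s)/D]$ does not depend on $j$. The update is affine in $\theta_k$, and $\sum_jH_j=ds$. So the mean fit stays constant, with value $z_k=(1-s\rho)^kz_0$.

We have $\mathbb E\bar y_j=0$ and $\mathbb E\bar y_j^2=2/B$. It follows that $\mathbb E[\bar y_j/D]=-(b/a)\,\mathbb E[\bar y_j^2/D]$. Using $a-sb=(1-s)(2+s)$ and $s\le1/4$,
$$a\rho=s-\frac{(a-sb)b}{a}\,\mathbb E\frac{\bar y_j^2}{D}\le s-\frac{2(1-s)(1+2s)}{a(2+s)B}\le s-\frac1{aB}.$$
With $s\le1/(4B)$ and $a\le33/16$, this gives $\rho\le-1/(9B)$. Finally, $\mathbb E\Delta_k\ge z_k^2$ by Jensen's inequality. ∎

## F Proofs of Theorems 3.4 and 4.1

### F.1 A One-Step Identity

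Fix the current $\theta$, and put $g=\Sigma\theta$ and $V=R_*+\Delta$. The full-batch step on coordinate $j$ is $-g_j$. Its residual $r=Y-\mathbf Q+g_jH_j$ satisfies $\mathbb P_nH_jr=0$ and $\mathbb P_nr^2\le V$. Also $g_j^2\le\Delta$.

Write the mini-batch step as $-g_j+\xi_j$. With $N=\overline{H_jr}$ and $D=\overline{H_j^2}$, we have $\xi_j=N/D$ if $D>0$, and $\xi_j=g_j$ otherwise. Under uniform sampling,
$$\mathbb EN=0,\qquad \mathbb EN^2\le M^2V/B,\qquad \mathbb E(D-1)^2\le M^2/B,\qquad N^2\le D\,\overline{r^2}.\tag{4}$$

Let $\Phi=\|\theta\|^2+\Delta$. Since $\Sigma_{jj}=1$, the step changes $\Phi$ by $2(\xi_j-g_j)(\theta_j+\xi_j)$. Averaging over $j$ gives
$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\theta_k=\theta]=\frac2d\Big\{-\Delta+\sum_j(\theta_j-g_j)\,\mathbb E\xi_j+\sum_j\mathbb E\xi_j^2\Big\}.\tag{5}$$

Let $p_B$ be the probability that $B-1$ uniform draws of $H_j^2$ sum to less than $B/2$. Leaving out one draw at a time shows that
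$$\mathbb P(D<1/2)\le p_B,\qquad \mathbb E\big[\overline{r^2}\,\mathbf 1\{D<1/2\}\big]\le Vp_B.\tag{6}$$

### F.2 Upper Bound in Theorem 3.4

Constants may depend on $M$ and change between lines. Hoeffding's inequality gives $p_B\le Ce^{-cB}$.

On $\{D<1/2\}$ we have $N^2\le\overline{r^2}$. We also have $\xi_j^2\le BM^2\overline{r^2}+\Delta$ there, because a nonzero $D$ is at least $1/(BM^2)$. By (6),
$$\mathbb E\big[(\xi_j^2+N^2)\mathbf 1\{D<1/2\}\big]\le CV/B^2 .$$
On $\{D\ge1/2\}$ we have $\xi_j^2\le4N^2$ and $|\xi_j-N|\le2|N||D-1|$. With (4) and Cauchy–Schwarz, these bounds give
$$|\mathbb E\xi_j|=|\mathbb E(\xi_j-N)|\le C\sqrt V/B,\qquad \mathbb E\xi_j^2\le CV/B .$$
Moreover,
$$\sum_j|\theta_j-g_j|\le\sqrt{d\Delta/\lambda}+d\sqrt\Delta=B_*\sqrt\Delta .$$
The braces in (5) are therefore at most
$$-\Delta+C\frac{B_*}B\sqrt{\Delta V}+C\frac dBV\le-\frac34\Delta+C'\Big(\frac{B_*^2}{B^2}+\frac dB\Big)(1+\Delta).$$
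When $B/B_*$ is large enough, this is at most $-\Delta/2+C''\{d/B+d/(\lambda B^2)\}$. Summing (5) over $k$ and using $\Phi\ge0$ proves the upper bound.

### F.3 Lower Bounds in Theorem 3.4

**The terms $d$ and $d/B$.** Let $(H,Y)$ range over $\{\pm1\}^{d+1}$. Then $\Sigma=I$ and $R_*=1$. The updated coordinate has mean zero and variance $(1+\Delta-\theta_j^2)/B$. Hence
$$\mathbb E\Delta_{k+1}=(1-1/d)(1+1/B)\,\mathbb E\Delta_k+1/B .$$
This sequence diverges if $B\le d-1$. Otherwise it tends to $d/(B+1-d)\ge d/B$.

**The term $\sqrt{d/\lambda}$.** Put $s=\sqrt{3\lambda/d}$ in the dataset of Section 5. Divide each $H_j$ by $\sqrt{2+s^2}$, which does not change the fits. The eigenvalues of $\Sigma$ become
$$\frac{ds^2}{2+s^2}\qquad\text{and}\qquad\frac{2d}{(d-1)(2+s^2)} .$$
For $s\le1/4$ both are at least $\lambda$, and the dataset belongs to $\mathcal D(d,\lambda,2)$. If $B\le\sqrt{d/\lambda}/7$, then $s\le1/(4B)$, and Proposition 5.1 gives $\mathcal R(B)=\infty$. The condition $B\le B_*/14$ implies either this inequality or $B\le d-1$.

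**The term $d/(\lambda B^2)$.** Keep the same $s$. We may assume that $s$ is below a small absolute constant, since otherwise $d/(\lambda B^2)=3/(sB)^2=O(d/B)$.

Use the same pairs $(y,Y)$, but set $H_j=s+Yy_j$. The matrix $\Sigma$ is unchanged, $\hat{\mathbf Q}=0$ and $R_*=1$. After normalization the dataset again belongs to $\mathcal D(d,\lambda,2)$.

Start at $\theta_0=0$. As in Appendix E, the mean fit is a constant $z_k$. It now satisfies $z_{k+1}=z_k+s(\rho_0-\rho_1z_k)$, where
$$\rho_0=\mathbb E\frac{\bar y_j+s\bar Y}D,\qquad \rho_1=\mathbb E\frac{s+\overline{Yy_j}}D,\qquad D=a+\bar y_j+2s\overline{Yy_j},\qquad a=2+s^2.$$
Here $9/16\le D\le81/16$.

At $s=0$, symmetry in $Y$ gives $\rho_1=0$. The derivative of $\rho_1$ in $s$ is bounded uniformly in $B$ and $d$, so $|\rho_1|\le Cs$. The means $\bar y_j$, $\bar Y$ and $\overline{Yy_j}$ are centered and have variances at most $2/B$. Thus, for small $s$,
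$$\rho_0=-\mathbb E\frac{(\bar y_j+s\bar Y)(D-a)}{aD}=-\mathbb E\frac{\bar y_j^2}{aD}+O(s/B)\le-\frac cB .$$

For small $s$ we have $|s\rho_1|<1$. If $\rho_1>0$, then $z_k\to\rho_0/\rho_1$. Otherwise $|z_k|\to\infty$. In both cases
$$\liminf_k\mathbb E\Delta_k\ge\liminf_kz_k^2\ge\frac{c'}{s^2B^2}=\frac{c'd}{3\lambda B^2}.$$
Taking the larger of this bound and $d/B$ completes the proof. ∎

### F.4 Proof of Theorem 4.1

For symmetric functions of the batch, Algorithm 1 reweights uniform sampling by the factor $D$. Since $N=0$ whenever $D=0$, we get $\mathbb E\xi_j=\mathbb E_{\rm unif}N=0$.

Chebyshev's inequality gives $p_B\le16M^2/B$ for $B\ge4$. By (4) and (6),
$$\mathbb E\xi_j^2=\mathbb E_{\rm unif}\Big[\frac{N^2}D\,\mathbf 1\{D>0\}\Big]\le2\,\mathbb E_{\rm unif}N^2+Vp_B\le\frac{18M^2V}B .$$
For $B\ge36M^2d$, the right side of (5) is therefore at most $(-\Delta+36M^2dR_*/B)/d$. Summing over $k$ proves the theorem. ∎

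## G Proof of Proposition 3.5

We use the classical Student law of a least-squares estimate under Gaussian design. Fix the affine subspace $\theta_k+\operatorname{span}W$, with $W=U_{\mathcal S}$. Let $\theta'$ minimize $R(\theta)=R_*+\theta^\top\Sigma\theta$ on it. Put $\rho=R(\theta')$ and $\Sigma_W=W^\top\Sigma W$.

The residual at $\theta'$ is $\mathcal N(0,\rho)$ and independent of $W^\top H$. Write $\theta_{k+1}=\theta'+W\delta$. Given $G=B\,W^\top\Gamma_kW\sim\mathrm{Wishart}_S(B,\Sigma_W)$, the vector $\delta$ is $\mathcal N(0,\rho G^{-1})$. Its density is therefore proportional to
$$\int_{G\succ0}(\det G)^{(B-S)/2}\exp\Big\{-\tfrac12\operatorname{tr}\big[(\Sigma_W^{-1}+\delta\delta^\top/\rho)G\big]\Big\}\,dG\ \propto\ (\rho+\delta^\top\Sigma_W\delta)^{-(B+1)/2}.$$
The right side equals $R(\theta'+W\delta)^{-(B+1)/2}$. So each step draws from $\pi$ conditioned on the affine subspace.

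Finally, $\pi$ is a Student law with $B+1-d$ degrees of freedom. For $B>d+1$ its covariance is $R_*\Sigma^{-1}/(B-d-1)$, which gives the formula for $\mathbb E_\pi\Delta$. ∎
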